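# Provably Fitting Multi-Graph Gaussian Fields from Random Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-component Gaussian random field model for semi-supervised learning, the labels of $n$ vertices are a single draw from a Gaussian whose precision matrix is an unknown weighted sum of $k$ graph Laplacians. Only the labels of some seed vertices are observed. The weights have been fitted by gradient ascent on a non-concave likelihood, with no guarantee on the result.

We give an algorithm with a guarantee for arbitrary graphs with polynomially bounded weights. It assumes that each vertex is a seed independently with probability $p$, and that observation noise is absent, or small and of known variance. Its running time is nearly linear in the size of the graphs and polynomial in $k$. The squared relative Frobenius error of the fitted precision matrix, summed over all directions, is $\mathrm{poly}(k,\log n)/p^4$.

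If the Fisher information of the weights exceeds $\mathrm{poly}(k,\log n)/p^4$, one further step reduces the error to $\widetilde O(k/p^4)$, which is minimax optimal up to logarithms. Under this condition we also bound the error of the predicted labels. In contrast, for every $p<1$, the likelihood can have bad local maxima with just two graphs.

## 1 Introduction

Graph based semi-supervised learning uses similarities between examples to extend a few known labels to the rest of a dataset. In the formulation of Zhu, Ghahramani and Lafferty [2], the labels form a Gaussian field whose precision matrix is the Laplacian of a similarity graph. Prediction then amounts to solving one linear system.

Often several graphs are available, and their relative importance is unknown. Viswanathan, Sachdeva, Ravi and Tomkins [1] take the precision matrix to be $\sum_i\alpha_iL_i$ and fit the weights $\alpha_i$ by maximizing the marginal likelihood of the seeds. They show how to estimate its gradient in nearly-linear time. They note that the likelihood is not concave, and report that gradient ascent nevertheless appears to reach the maximum on small random graphs.

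This leaves open whether the weights can be learned efficiently with any guarantee. There are three difficulties:

1. There is only one sample, and most of its coordinates are hidden. Marginalizing them out destroys concavity.
2. The graphs may have hubs. In a star whose center is not a seed, no edge has both endpoints labeled.
3. The weights may differ by many orders of magnitude. A single misleading edge can dominate the energy of a graph and still go unobserved.

### 1.1 Our Contributions

We show that all three difficulties can be overcome when the seeds are random, the labels follow the model, and the observation noise is small. For polynomially bounded weights, our algorithm uses $\mathrm{poly}(k,\log n)$ Laplacian solves. The *total* squared relative error of its precision matrix is $\mathrm{poly}(k,\log n)/p^4$ (Theorem 3.1). For comparison, doubling all the true weights on a connected graph gives error $\Theta(n)$. We assume nothing about degrees, expansion, decay of correlations, or how the graphs relate to each other.

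When the weights are well determined, in the sense of having large Fisher information, a second step attains the minimax rate in both $k$ and $p$, up to logarithms (Theorems 3.2 and 3.4). For example, if the information is $\Omega(n)$, then $n^{3/4}\,\mathrm{poly}(k,\log n)$ random seeds determine every weight to within one percent.

We also show that the benign landscape seen in the experiments of [1] is not a general phenomenon. The likelihood can have a bad local maximum even if 99% of the vertices are seeds (Theorem 3.3).

Our algorithm does not optimize the likelihood. It rests on two ideas.

The first is an unbiased estimator of the vector $Ly$, where $y$ is the full label vector, that uses only the seeds and is unaffected by hubs. It decomposes $L$ through its resolvents, which are doubly stochastic for every graph.

The second is a use of symmetry. Suppose that $T$ is a symmetric matrix, that the true weights satisfy $T\alpha^*\approx b$, and that we find any bounded $\alpha$ with $T\alpha\approx b$. Then
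$$b^\top\alpha\approx\alpha^{*\top}T\alpha\approx b^\top\alpha^*.$$
This needs no lower bound on the eigenvalues of $T$. It does not even need $T$ to be close to its expectation, which can fail because of the third difficulty. We construct $k$ such systems, whose vectors $b$ together determine the precision matrix.

Our results have limits. The power of $k$ in Theorem 3.1 is large, and we have not optimized it. Our guarantee on predicted labels requires the information condition. We report no experiments.

### 1.2 Related Works

Methods for combining graphs include [1, 3, 4, 5]. We know of no earlier algorithm that runs in time polynomial in $n$ and $k$ and provably fits the model of [1] on general graphs. Searching a grid of weights takes time exponential in $k$. Balcan and Sharma [6] and Sharma and Jones [7] give guarantees for learning graph parameters from many labeled problem instances, whereas we have one partly labeled instance.

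Estimation of a Markov random field from one sample was studied by Chatterjee [8]. The closest result to ours is that of Dagan, Daskalakis, Dikkala and Kandiros [9]. They learn an Ising model whose interaction matrix is a combination of $k$ known matrices, with squared Frobenius error $O(k\log n)$. They require every vertex to be observed and the total interaction at each vertex to be bounded.

Kelner et al. [10] learn Gaussian free fields without condition number assumptions, from independent complete samples. Work on graphical models with missing entries or missing nodes [11, 12, 13] also uses many independent samples. Multiple maxima of Gaussian likelihoods with missing data go back to Murray [14]. In our example the model is correctly specified, and the bad maximum persists as $n\to\infty$.

Several of our ingredients are known. Estimating equations that are linear in the weights come from score matching [15, 16]. We use inverse probability weighting [17], a multiscale decomposition in the style of spectral graph wavelets [18], and the splitting of Gaussian noise into independent copies [19]. Using one noisy replicate as an instrument for another is classical in regression with measurement error. Random probes for traces in likelihood equations appear in [1, 20].

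## 2 Semi-Supervised Learning

**Preliminaries: Graphs and Matrices.** The Laplacian of a weighted graph on $V$ is the symmetric matrix $L$ with $x^\top Lx=\sum_{\{u,v\}}w_{uv}(x_u-x_v)^2$. We write $\|x\|_L=\sqrt{x^\top Lx}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use three standard results.

**Theorem 2.1** ([21])**.** *Let $L$ be an $n\times n$ symmetric diagonally dominant matrix with $m$ nonzeros. Given $L\bar x$, one can compute $x$ with $\|x-\bar x\|_L\le\epsilon\|\bar x\|_L$, with high probability, in time $m\,\mathrm{polylog}(n)\log(1/\epsilon)$.*

**Theorem 2.2** ([22])**.** *Let $Z$ be an $n\times n$ matrix with centered, jointly Gaussian entries. If $\mathbf E ZZ^\top\preceq I$ and $\mathbf E Z^\top Z\preceq I$, then $\Pr[\|Z\|\ge t]\le 2ne^{-t^2/2}$.*

**Theorem 2.3** (Hanson–Wright, see [23])**.** *Let $x$ be a standard Gaussian vector, $Y$ a square matrix, and $\lambda\ge1$. Then $\mathrm{Var}(x^\top Yx)\le2\|Y\|_F^2$. With probability $1-O(e^{-\lambda})$,*
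$$|x^\top Yx-\mathrm{Tr}\,Y|=O(\lambda\|Y\|_F)\quad\text{and}\quad\|Yx\|=O(\sqrt\lambda\,\|Y\|_F).$$

**Gaussian Random Field Model.** Let $n=|V|\ge2$. Given a Laplacian $A$, the label vector $y$ has density proportional to $\exp(-\frac12y^\top Ay)$. This determines $y$ up to an additive constant on each connected component, and the learner may use only differences of labels within a component. We therefore work on the range of $A$, and take all inverses of Laplacians on that subspace.

Adding a multiple of the identity to $A$, as in [1], is a special case. Introduce one extra vertex with label $0$ and join it to every other vertex.

Each vertex belongs to the seed set $S$ independently with a known probability $p$. For $v\in S$ we observe $\widehat y_v$, which is $y_v$ plus independent $N(0,\sigma^2)$ noise. In the notation of [1], $\sigma^2=1/\mu_0$. As there, the noise level is fixed and small. Precisely, we assume that $\sigma\ge0$ is known and that
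$$\sigma^2\|A\|\le1.\tag{1}$$

## 3 Multiple Components in the Gaussian Random Field Model

We are given $k$ graphs on $V$, with Laplacians $L_1,\dots,L_k$ and $m$ edges in total. Write $L_\alpha=\sum_i\alpha_iL_i$. The labels follow the model of Section 2 with $A=L_{\alpha^*}$, for unknown weights $\alpha^*$. A vertex that can never be labeled but lies in only one graph, such as a feature vertex in [1], can first be removed by taking the Schur complement of that graph.

We assume that the edge weights lie in $[1,\kappa]$ and that $\alpha^*\in[1/\kappa,1]^k$, for a known $\kappa\ge2$. Our bounds depend on $\kappa$ only through $\log\kappa$.

For positive weights $\alpha$, we measure the error by
$$\mathrm{err}(\alpha)=\big\|L_\alpha^{-1/2}AL_\alpha^{-1/2}-I\big\|_F^2=\sum_j(\lambda_j-1)^2,$$
where the $\lambda_j$ are the eigenvalues of $L_\alpha^{-1}A$. All but $\mathrm{err}(\alpha)/\epsilon^2$ of these eigenvalues lie in $[1-\epsilon,1+\epsilon]$. If $\alpha\le1$, then every $\lambda_j\ge1/\kappa$, so
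$$\mathrm{KL}\big(N(0,L_\alpha^{-1})\,\big\|\,N(0,A^{-1})\big)=\tfrac12\sum_j(\lambda_j-1-\ln\lambda_j)=O(\log\kappa)\cdot\mathrm{err}(\alpha).$$

**Theorem 3.1.** *In the model above, let $\eta\in(0,1/2)$. For some $\Lambda=\mathrm{poly}(k,\log(n\kappa),1/\eta)$, Algorithm 1 runs in time $\Lambda\cdot(m+n)$ and, with probability at least $1-\eta$, returns $\widehat\alpha\in(0,1]^k$ with*
$$\mathrm{err}(\widehat\alpha)\le\Lambda/p^4.$$

Individual weights cannot always be recovered, since two of the graphs might be equal. To quantify how well they are determined, define
$$\varphi=\min_{\delta\ne0}\frac{\|A^{-1/2}L_\delta A^{-1/2}\|_F^2}{\sum_i(\delta_i/\alpha_i^*)^2}.$$
This is twice the least eigenvalue of the Fisher information that the fully observed field carries about the log-weights.

Let $f_\alpha$ be the labels predicted with weights $\alpha$. They minimize $f^\top L_\alpha f+\sigma^{-2}\sum_{v\in S}(f_v-\widehat y_v)^2$, with the seeds held fixed if $\sigma=0$. The Bayes predictor is $f_{\alpha^*}$.

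**Theorem 3.2.** *In the same model, there is $\Lambda'=\mathrm{poly}(k,\log(n\kappa),1/\eta)$ such that the following holds whenever $\varphi\ge\Lambda'/p^4$. In time $\Lambda'\cdot(m+n)$ one can compute $\widetilde\alpha$ such that, with probability at least $1-\eta$,*
$$\mathrm{err}(\widetilde\alpha)\le E,\qquad\sum_i\Big(\frac{\widetilde\alpha_i}{\alpha_i^*}-1\Big)^2\le\frac E\varphi,\qquad\|f_{\widetilde\alpha}-f_{\alpha^*}\|_A^2\le\frac{E\,pn}{\eta\,\varphi},$$
*where $E=k\,\mathrm{polylog}(nk\kappa)/(\eta p^4)$.*

The next two results are proved in Section 5. Both take $\sigma=0$. The marginal likelihood is the density of the observed label differences.

**Theorem 3.3.** *For every $p\in(0,1)$ there are instances with $k=2$, bounded $\kappa$, $n\to\infty$ and $\varphi=\Omega(n)$ for which the following holds with probability tending to one. The marginal likelihood has a local maximum $\alpha$ with $\mathrm{err}(\alpha)=\Omega(n)$, whose log-likelihood is $\Omega(n)$ below that of $\alpha^*$.*

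**Theorem 3.4.** *For every $p\in(0,1]$, even $k$, and $\varphi_0\ge1$, there are graphs with $n=\mathrm{poly}(k,1/p,\varphi_0)$ and $\kappa=O(1/p)$, and a finite set of weight vectors, each with $\varphi\ge\varphi_0$, with the following property. For any estimator, efficient or not, one of these weight vectors forces error $\Omega(k/p^4)$ with probability at least $1/7$.*

## 4 Efficient Estimation of the Weights

Since $\mathbf E[Ayy^\top]=I$, every symmetric matrix $M$ satisfies
$$\mathbf E\sum_{i'}\alpha^*_{i'}\,(L_iy)^\top M(L_{i'}y)=\mathrm{Tr}(ML_i).$$
This is a symmetric linear system in $\alpha^*$. To use it, we must estimate the vectors $L_iy$ from the seeds.

### 4.1 Approximating Laplacian-Vector Products

Let $\gamma_j=2^j/(\kappa n^2)$, and let $J=O(\log(nk\kappa))$ be the first index with $\gamma_J\ge8nk\kappa$. Let $L$ be a Laplacian whose nonzero eigenvalues lie in $[\gamma_0,\gamma_J]$. This includes each $L_i$, and each $L_\beta$ with $\beta\in[1/\kappa,4]^k$.

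**Decomposing the Laplacian.** Put
$$W_j=(I+L/\gamma_j)^{-1},\qquad Q_j=\gamma_j(I-W_j).$$
The matrix $W_j$ is the inverse of a symmetric M-matrix and fixes the all-ones vector. It is therefore nonnegative and doubly stochastic, and it vanishes between different components of $L$. So $Q_j$ is the Laplacian of a graph with weights $\gamma_j(W_j)_{uv}$. Comparing eigenvalues gives $Q_j\preceq L$.

Let $\Pi$ be the projection onto the range of $L$. Define
$$C_0=\sqrt{\gamma_0}\,\Pi,\qquad C_j=\tfrac12\sqrt{\gamma_j}\,(I-W_{j-1})\quad(0<j<J),\qquad C_J=\tfrac12\sqrt{\gamma_J}\,(I-W_{J-1})+L/\sqrt{\gamma_J}.$$

**Lemma 4.1.** *We have $L=\sum_{j=0}^J\sqrt{\gamma_j}\,C_j(I-W_j)$, and $C_j^2\preceq2L$ for every $j$.*

*Proof.* All these matrices are functions of $L$, so it suffices to check eigenvalues. One finds
$$Q_j-Q_{j-1}=\tfrac12\gamma_j(I-W_{j-1})(I-W_j),\qquad L-Q_J=L(I-W_J),$$
and the sum telescopes. Each $C_j$ vanishes on the kernel of $L$. For an eigenvalue $\lambda\in[\gamma_0,\gamma_J]$,
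$$\gamma_0\le\lambda,\qquad\frac{\gamma_j}4\cdot\frac{\lambda^2}{(\gamma_{j-1}+\lambda)^2}\le\frac\lambda8,\qquad\frac{\lambda^2}{\gamma_J}\le\lambda.$$
The bound follows because $(1+8^{-1/2})^2\le2$. ∎

**Sampling the decomposition.** For a vector $x$, define the antisymmetric matrices
$$Z_j(x)_{vu}=\sqrt{\gamma_j}\,(W_j)_{vu}\,(x_v-x_u).$$
Their row sums are $Z_j(x)\mathbf1=\sqrt{\gamma_j}(I-W_j)x$.

Let $S'$ and $S''$ be independent sets, each containing every vertex independently with probability $q$. Let $s'$ and $s''$ be their indicator vectors divided by $q$. Our estimator of $Lx$ is
$$Hx=\sum_{j=0}^JC_j\,\mathrm{diag}(s')\,Z_j(x)\,s''.\tag{2}$$
It is linear in $x$, and depends only on differences of entries of $x$ on $S'\cup S''$ within a component. It can be computed with $O(J)$ solves, because
$$Z_j(x)s''=\sqrt{\gamma_j}\,\big(\mathrm{diag}(x)W_js''-W_j\,\mathrm{diag}(x)s''\big).$$
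Its variance is governed by
$$\rho_L(x)=\max_j\max\big\{\|Z_j(x)\|,\ \|Z_j(x)\mathbf1\|_\infty\big\}.$$

**Lemma 4.2.** *For every fixed $x$, we have $\mathbf E\,Hx=Lx$ and $\mathrm{Cov}(Hx)\preceq6(J+1)^2q^{-2}\rho_L(x)^2\,L$.*

*Proof.* Unbiasedness follows from Lemma 4.1. Fix a vector $a$, and write $Z=Z_j(x)$ and $D=\mathrm{diag}(a)$. The entries of $s'$ and $s''$ have mean $1$ and variance at most $1/q$. Expanding around the means gives
$$\mathrm{Var}(s'^\top DZs'')\le\frac{\|DZ\mathbf1\|^2+\|Z^\top a\|^2}q+\frac{\|DZ\|_F^2}{q^2}\le\frac{3\rho_L(x)^2\|a\|^2}{q^2}.$$
To bound $\mathrm{Var}(g^\top Hx)$, take $a=C_jg$, so that $\|a\|^2\le2g^\top Lg$, and add the $J+1$ standard deviations. ∎

The next lemma is the reason hubs cause no trouble.

**Lemma 4.3.** *Let $x$ be a centered Gaussian vector with $\mathrm{Var}(h^\top Lx)\le\theta\,h^\top Lh$ for all $h$. Then*
$$\Pr\big[\rho_L(x)\ge t\sqrt\theta\,\big]\le4n(J+1)e^{-t^2/2}.$$
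*In particular, $\mathbf E\rho_L(x)^4=O(\theta^2\log^2(nJ))$.*

*Proof.* By scaling, take $\theta=1$. Fix $j$ and drop it from the notation. Fix a vector $a$ and a vertex $u$. The map $x\mapsto(Z(x)^\top a)_u$ is linear and vanishes on the kernel of $L$, so it equals $h^\top Lx$ for some $h$. Evaluating it at $x=h$ and applying Cauchy–Schwarz,
$$h^\top Lh=\sum_va_v\sqrt\gamma\,W_{vu}(h_v-h_u)\le\Big(\sum_va_v^2W_{vu}\Big)^{1/2}(h^\top Qh)^{1/2}.$$
Since $Q\preceq L$, we get
$$\mathrm{Var}\big((Z^\top a)_u\big)\le h^\top Lh\le\sum_va_v^2W_{vu}.$$
Summing over $u$ gives $\mathbf EZZ^\top\preceq I$. By antisymmetry, also $\mathbf EZ^\top Z\preceq I$, so Theorem 2.2 bounds $\|Z\|$.

Taking $a=\mathbf1$ shows that each entry of $Z\mathbf1$ is Gaussian with variance at most $1$. A union bound over entries and scales finishes the proof. ∎

We will verify the hypothesis of Lemma 4.3 through the following observation. If $x\sim N(0,B^{-1})$ and $B\succeq aL$, then
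$$\mathrm{Var}(h^\top Lx)=\sup_f\frac{(h^\top Lf)^2}{f^\top Bf}\le\frac{h^\top Lh}a.\tag{3}$$

**Independent copies.** For any integer $K$, the data can be turned into $K$ *copies* that are independent given $y$. Copy $c$ consists of two sets $S',S''$ as above, with $q\ge p/(2K)$, together with the values on these sets of a vector
$$y^c=y+\nu^c,\qquad\nu^c\sim N(0,K\sigma^2I).$$
To obtain the sets, choose $q$ with $(1-q)^{2K}=1-p$. The union of $2K$ independent sets of rate $q$ has the law of $S$, so we sample the sets conditioned on their union being $S$.

To obtain the values, draw independent $\zeta_v^1,\dots,\zeta_v^K\sim N(0,K\sigma^2)$ with average $\bar\zeta_v$, and put $y_v^c=\widehat y_v+\zeta_v^c-\bar\zeta_v$. The resulting noise terms are jointly Gaussian, with variance $K\sigma^2$ and zero covariance.

### 4.2 The Algorithm

The algorithm maintains upper bounds $u_i\ge\alpha_i^*$ and works in the geometry of $N=L_u$. Write
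$$X_\delta=N^{-1/2}L_\delta N^{-1/2},\qquad X_i=N^{-1/2}L_iN^{-1/2},$$
so that $0\preceq X_i\preceq I/u_i$. Define an inner product on $\mathbb R^k$ by
$$\Gamma(\delta,\delta')=\mathrm{Tr}(X_\delta X_{\delta'})+\sum_i\delta_i\delta_i'/u_i^2.$$

A *probe* is a vector $w\sim N(0,N^{-1})$. As in [1], it is generated by applying a weighted incidence matrix to a random vector, here a standard Gaussian one, and then solving in $N$. The quantity $(L_\delta w)^\top N^{-1}(L_{\delta'}w)$ is an unbiased estimate of $\mathrm{Tr}(X_\delta X_{\delta'})$.

There are at most $R=k\lfloor\log_2\kappa\rfloor+1$ rounds. The thresholds $\Theta=\Lambda_1/p$ and $\tau=\Lambda_2/p^2$ involve polynomials $\Lambda_1,\Lambda_2\ge1$ in $k$, $\log(n\kappa)$ and $1/\eta$, which are fixed in Lemma 4.5.

---

**Algorithm 1** Estimating the weights

Form $2R$ copies of the data and set $u\leftarrow\mathbf1$. Repeat the following round.

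1. Set $N\leftarrow L_u$. Estimate $\Gamma$ by averaging over fresh probes, and let $\delta^1,\dots,\delta^k$ be an orthonormal basis for the estimate $\widehat\Gamma$. Put $M_l=N^{-1}L_{\delta^l}N^{-1}$.
2. Take two fresh copies, $c=1,2$. For each $i$, compute $r_i^c=H_i^cy^c$, the estimator (2) for $L_i$ on copy $c$.
3. If $\|M_lr_i^c\|_N>\Theta/u_i$ for some $l,i,c$, halve that $u_i$ and start the next round.
4. With a fresh probe $w$, form the symmetric $k\times k$ matrices $T^l$ and the vectors $b^l$ given by
$$T^l_{ii'}=\tfrac12\big(r_i^{1\top}M_lr_{i'}^2+r_i^{2\top}M_lr_{i'}^1\big),\qquad b_i^l=(L_{\delta^l}w)^\top N^{-1}(L_iw).$$
Let $P=\{\alpha:\ 0\le\alpha\le u,\ \ |(T^l\alpha-b^l)_i|\le\tau/u_i\text{ for all }l,i\}$.
5. For each $i$, find a point $\alpha^{(i)}\in P$ with the largest $i$th coordinate. If $\alpha_i^{(i)}\le u_i/2$ for some $i$, halve that $u_i$ and start the next round. Otherwise **return** $\widehat\alpha=\frac1k\sum_i\alpha^{(i)}$.

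If $P$ is ever empty, or $R$ rounds pass without an answer, return $\mathbf1$.

---

### 4.3 Analysis

The matrix $N$ may be far larger than $A$, in which case $N^{1/2}y$ has very large variance in some directions. We therefore need a deviation bound that depends only on a norm the algorithm can check.

**Lemma 4.4.** *Let $0\prec D\preceq I$ and $z\sim N(0,D^{-1})$. Fix a square matrix $Y$, a vector $v$, and numbers $\theta\ge\|Y\|_F$ and $\lambda\ge1$. For an absolute constant $C$,*
$$\Pr\Big[\|Yz+v\|\le\theta\ \text{ and }\ \big|(Yz+v)^\top Dz-\mathrm{Tr}\,Y\big|>C\lambda\theta\Big]=O(e^{-\lambda}).$$

*Proof.* Rotate so that $D=\mathrm{diag}(d_1,d_2,\dots)$ with $d_1\le d_2\le\cdots$. Write $z_j=x_j/\sqrt{d_j}$, where $x$ is standard Gaussian. Define
$$Y'_{jl}=Y_{jl}\sqrt{d_j/d_l}\cdot\mathbf1[l\ge j],\qquad a_j=\sqrt{d_j}\,\Big(v_j+\sum_{l<j}Y_{jl}z_l\Big).$$
Then $\|Y'\|_F\le\theta$, $\mathrm{Tr}\,Y'=\mathrm{Tr}\,Y$, and $D^{1/2}(Yz+v)=a+Y'x$. The deviation in the statement equals
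$$a^\top x+(x^\top Y'x-\mathrm{Tr}\,Y').$$
By Theorem 2.3, with probability $1-O(e^{-\lambda})$ the second term is $O(\lambda\theta)$ and $\|Y'x\|=O(\sqrt\lambda\,\theta)$. If also $\|Yz+v\|\le\theta$, then $\|a\|\le\theta'$ for a fixed $\theta'=O(\sqrt\lambda\,\theta)$.

Each $a_j$ depends only on $x_1,\dots,x_{j-1}$. Hence $\mathbf E\exp(s\,a^\top x-s^2\|a\|^2/2)=1$ for every real $s$. Markov's inequality with $s=\pm\sqrt{2\lambda}/\theta'$ gives
$$\Pr\big[\,|a^\top x|\ge\sqrt{2\lambda}\,\theta'\text{ and }\|a\|\le\theta'\,\big]\le2e^{-\lambda}.\qquad∎$$

Write $\Phi_l=X_{\delta^l}$, so that $M_l=N^{-1/2}\Phi_lN^{-1/2}$.

**Lemma 4.5.** *The polynomials $\Lambda_1,\Lambda_2$, and a polynomial number of probes, can be chosen so that the following holds with probability at least $1-\eta$. In every round that begins with $u\ge\alpha^*$:*

*(a) $\frac12\Gamma\preceq\widehat\Gamma\preceq\frac32\Gamma$.*

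*(b) If $\alpha_i^*>u_i/2$, then Step 3 does not halve $u_i$.*

*(c) If Step 4 is reached, then $|b_i^l-\mathrm{Tr}(\Phi_lX_i)|\le\tau/u_i$ for all $l,i$.*

*(d) If Step 4 is reached, then $\alpha^*\in P$.*

*Proof.* In this proof, $\lesssim$ hides a polynomial in $k$, $\log(n\kappa)$ and $1/\eta$ that does not depend on $\Lambda_1$ or $\Lambda_2$. For matrices it refers to the semidefinite order. We need $O(Rk^2)$ inequalities, and allow each a failure probability that is a small multiple of $\eta/(Rk^2)$. We obtain them in two ways.

*Fresh randomness.* Given $y$ and the earlier rounds, $u$ is fixed, while the probes, sets and noise of the current round keep their original law. A quantity whose second moment over these is at most $s^2$ is therefore $\lesssim s$, by Markov's inequality.

*Union bound.* The vector $y$ is not fresh, since $u$ depends on it. However, once the standard Gaussian vectors behind the probes are fixed, the matrices $\Phi_l$ of a round are functions of $u$. There are at most $(1+\log_2\kappa)^k$ possible values of $u\ge\alpha^*$. A bound that fails with probability $O(e^{-\lambda})$ for each fixed $u$ thus holds for all of them, for some $\lambda\lesssim1$.

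By (1) and (3), every copy satisfies
$$\mathrm{Var}(h^\top L_iy^c)\le(1+2R)\,h^\top L_ih/\alpha_i^*.\tag{4}$$
Lemma 4.3 gives $\rho_{L_i}(y^c)^2\lesssim1/\alpha_i^*$ for all graphs and copies. By Lemma 4.2,
$$\mathbf E[r_i^c\mid y^c]=L_iy^c,\qquad\mathrm{Cov}(r_i^c\mid y^c)\lesssim\frac{L_i}{p^2\alpha_i^*}.\tag{5}$$

*(a)* Work in a $\Gamma$-orthonormal basis. By Theorem 2.3, one probe estimates each entry of $\Gamma$ with variance at most $2$. Polynomially many probes make the Frobenius error at most $1/2$. It follows that $\Gamma(\delta^l,\delta^l)\le2$, and in particular $\|\Phi_l\|_F^2\le2$.

*(b)* We have
$$\|M_lr_i^c\|_N\le\|\Phi_lN^{-1/2}L_iy^c\|+\|\Phi_lN^{-1/2}(r_i^c-L_iy^c)\|.$$
For fixed $u$, the Gaussian vector $N^{-1/2}L_iy^c$ has covariance $\lesssim I/(u_i\alpha_i^*)$, by (4). Theorem 2.3 and the union bound show that the first term is $\lesssim(u_i\alpha_i^*)^{-1/2}$. By (5) and fresh randomness, the second is $\lesssim p^{-1}(u_i\alpha_i^*)^{-1/2}$. If $\alpha_i^*>u_i/2$, the sum is $\lesssim1/(pu_i)$. This is at most $\Theta/u_i$ for large enough $\Lambda_1$.

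*(c)* The estimate $b_i^l$ is unbiased, with variance at most $2\|\Phi_lX_i\|_F^2\le4/u_i^2$. So its error is $\lesssim1/u_i$.

*(d)* Fix $l$ and $i$, and put
$$g=M_lr_i^1,\qquad Y=\Phi_lN^{-1/2}H_i^1N^{-1/2},\qquad\bar Y=\Phi_lX_i.$$

We first show that $Y$ is close to its mean $\bar Y$. Let $x$ be an auxiliary standard Gaussian vector, and put
$$\rho=\rho_{L_i}(N^{-1/2}x),\qquad e=N^{-1/2}(H_i^1-L_i)N^{-1/2}x,$$
so that $(Y-\bar Y)x=\Phi_le$. By (3) and Lemma 4.3, $\mathbf E\rho^4\lesssim u_i^{-2}$. Given $x$, the vector $e$ has mean zero and covariance $\lesssim\rho^2I/(p^2u_i)$, by Lemma 4.2. Therefore
$$\mathbf E\|Y-\bar Y\|_F^2=\mathbf E\|\Phi_le\|^2\lesssim(pu_i)^{-2}.$$
By Jensen's inequality and Cauchy–Schwarz,
$$\mathbf E\big(\mathrm{Tr}(Y-\bar Y)\big)^2\le\mathbf E(x^\top\Phi_le)^2\lesssim\frac{\mathbf E[\rho^2\|\Phi_lx\|^2]}{p^2u_i}\lesssim(pu_i)^{-2}.$$
By fresh randomness, $\|Y\|_F$ and $|\mathrm{Tr}(Y-\bar Y)|$ are both $\lesssim1/(pu_i)$. We fix $\Lambda_1$ so that (b) holds and $\|Y\|_F\le\Theta/u_i$.

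Now decompose
$$\begin{aligned}\sum_{i'}\alpha^*_{i'}\,g^\top r_{i'}^2-\mathrm{Tr}\,\bar Y={}&\sum_{i'}\alpha_{i'}^*\,g^\top(r_{i'}^2-L_{i'}y^2)\;+\;g^\top A\nu^2\\&+\;(g^\top Ay-\mathrm{Tr}\,Y)\;+\;\mathrm{Tr}(Y-\bar Y).\end{aligned}$$
The vector $g$ does not depend on the sets or the noise of copy 2. By (5) and $\alpha_{i'}^*L_{i'}\preceq N$, the first term is $\lesssim\|g\|_N/p$. By (1), the second is $\lesssim\|g\|_N$. If Step 4 is reached, then $\|g\|_N\le\Theta/u_i$.

For the third term, condition on all probes' underlying Gaussian vectors, all sets and all noise vectors, and fix $u$. Put
$$z=N^{1/2}y,\qquad D=X_{\alpha^*}\preceq I,\qquad v=\Phi_lN^{-1/2}H_i^1\nu^1.$$
Then $z\sim N(0,D^{-1})$, $N^{1/2}g=Yz+v$, and $g^\top Ay=(Yz+v)^\top Dz$. Apply Lemma 4.4 with $\theta=\Theta/u_i$, and take the union bound over those $u$ for which $\|Y\|_F\le\Theta/u_i$. Whenever Step 4 is reached, the third term is $\lesssim\Theta/u_i$.

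The whole expression is thus $\lesssim\Theta/(pu_i)$. The same holds with the two copies exchanged. Averaging the two bounds and using the estimate from (c),
$$|(T^l\alpha^*-b^l)_i|\lesssim\frac{\Lambda_1}{p^2u_i}.$$
A large enough $\Lambda_2$ gives both (c) and (d). ∎

Lemma 4.5 says that the true weights are feasible. Symmetry now shows that every feasible point is close to them.

**Lemma 4.6.** *If (a), (c) and (d) hold in a round that reaches Step 4, then every $\alpha\in P$ satisfies $\|X_{\alpha-\alpha^*}\|_F^2\le30k^3\tau^2$.*

*Proof.* Let $\delta=\alpha-\alpha^*$, so that $|\delta_i|\le u_i$. Since $T^l$ is symmetric,
$$b^{l\top}\delta=\alpha^\top(b^l-T^l\alpha^*)-\alpha^{*\top}(b^l-T^l\alpha).$$
Both $\alpha$ and $\alpha^*$ lie in $P$, so each term on the right has absolute value at most $k\tau$. With (c), this gives $|\mathrm{Tr}(\Phi_lX_\delta)|\le3k\tau$.

Since $\sum_i(\delta_i^l/u_i)^2\le2$, we get $|\Gamma(\delta^l,\delta)|\le3k\tau+\sqrt{2k}$. Finally, $\sum_l\delta^l\delta^{l\top}=\widehat\Gamma^{-1}\succeq\frac23\Gamma^{-1}$. Hence
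$$\|X_\delta\|_F^2\le\Gamma(\delta,\delta)\le\tfrac32\sum_l\Gamma(\delta^l,\delta)^2\le30k^3\tau^2.\qquad∎$$

*Proof of Theorem 3.1.* We may assume $p\ge1/n$, since otherwise the answer $\mathbf1$ has error at most $n\le p^{-4}$.

Assume the event of Lemma 4.5. By (b) and (d), a coordinate $u_i$ is halved only when $\alpha_i^*\le u_i/2$. So $u\ge\alpha^*$ throughout, and each coordinate is halved at most $\lfloor\log_2\kappa\rfloor$ times. The algorithm therefore returns in Step 5 within $R$ rounds.

The output lies in $P$ by convexity, and satisfies $\widehat\alpha_i\ge u_i/(2k)$. Thus $L_{\widehat\alpha}\succeq N/(2k)$, and
$$\mathrm{err}(\widehat\alpha)\le4k^2\|X_{\widehat\alpha-\alpha^*}\|_F^2\le120\,k^5\Lambda_2^2/p^4.$$

Each round uses $\mathrm{poly}(k,\log(n\kappa),1/\eta)$ sparse products and solves in the matrices $N$ and $I+L_i/\gamma_j$. It also solves $k$ linear programs with $k$ variables and $O(k^2)$ constraints. The matrices $M_l$, $W_j$ and $Z_j$ are never formed.

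We have described the solves as exact. The norms of all operators involved are polynomial in $n,k,\kappa,1/\eta$, and so are the label differences, with high probability. The solves are nested to constant depth. Inverse-polynomial accuracy in Theorem 2.1 therefore perturbs each tested quantity by far less than its threshold, and a constant factor of slack in the thresholds absorbs this. ∎

### 4.4 Attaining the Optimal Rate

Once the weights are known to within a constant factor, we can apply (2) to a single combined graph and solve one linear system.

*Proof of Theorem 3.2.* Each of the finitely many failure events below is given probability a small constant times $\eta$. Division of weight vectors is coordinatewise, and $\widetilde O$ hides $\mathrm{polylog}(nk\kappa)$.

**Locating the weights.** Run Algorithm 1, and let $\epsilon^2=\mathrm{err}(\widehat\alpha)$. For $s\in(0,1]$, put $\alpha_s=(1-s)\alpha^*+s\widehat\alpha$. Since $L_{\alpha_s}\succeq sL_{\widehat\alpha}$ and $L_{\alpha_s}-A=s(L_{\widehat\alpha}-A)$, we have $\mathrm{err}(\alpha_s)\le\epsilon^2$.

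Take the largest $s$ with $\|\alpha_s/\alpha^*-\mathbf1\|\le1$. Then $L_{\alpha_s}\preceq2A$, so the definition of $\varphi$ gives $\|\alpha_s/\alpha^*-\mathbf1\|\le2\epsilon/\sqrt\varphi$. For large $\Lambda'$ this is less than $1$, which forces $s=1$.

Draw $\xi$ uniformly from $[0,1)^k$, and set $\beta_i=2^{\lceil\log_2\widehat\alpha_i+\xi_i\rceil}$. Define $\beta^*$ from $\alpha^*$ in the same way, with the same $\xi$. The probability that $\beta\ne\beta^*$ is at most $\sum_i|\log_2(\widehat\alpha_i/\alpha_i^*)|$, which is small for large $\Lambda'$.

It thus suffices to analyze the remaining step with $\beta=\beta^*$, which is independent of the data. The matrix $B=L_\beta$ then satisfies $A\preceq B\preceq4A$.

**The final step.** Split the data anew into two copies, so that $q\ge p/4$. Let $H^c$ be the estimator (2) for $B$, put $x^c=B^{-1}H^cy^c$, and draw $w\sim N(0,B^{-1})$. Return $\widetilde\alpha=T^{-1}b$, where
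$$T_{ii'}=(L_ix^1)^\top B^{-1}(L_{i'}x^2),\qquad b_i=w^\top L_iw.$$
This takes $O(k+J)$ further solves.

For the analysis, let $X_\delta=B^{-1/2}L_\delta B^{-1/2}$ and $D=X_{\alpha^*}$, so that $I/4\preceq D\preceq I$. Write $B^{1/2}x^c=z^c+e^c$, where $z^c=B^{1/2}y^c$.

The vectors $z^1,z^2$ are jointly Gaussian, with covariances $O(1)\cdot I$ at most and cross-covariance $D^{-1}$. Given them, $e^1$ and $e^2$ are independent and centered, with covariances at most $\widetilde O(p^{-2})\rho_L(y^c)^2I$ for $L=B$. Lemma 4.3 applies with $\theta=O(1)$. Expanding the product into four terms, we obtain for every fixed matrix $Y$
$$\mathbf E\Big((z^1+e^1)^\top Y(z^2+e^2)-\mathrm{Tr}(YD^{-1})\Big)^2=\widetilde O\big(\|Y\|_F^2/p^4\big).\tag{6}$$
Indeed, the Gaussian term has variance $O(\|Y\|_F^2)$, each mixed term has second moment $\widetilde O(\|Y\|_F^2/p^2)$, and $e^{1\top}Ye^2$ has second moment $\widetilde O(\|Y\|_F^2/p^4)$.

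Express $T$, $b$ and the weights in a basis $\delta^1,\dots,\delta^k$ that is orthonormal for $\mathrm{Tr}(X_\delta X_{\delta'})$. Such a basis exists because $\varphi>0$. The mean $\bar T$ of $T$ has entries $\mathrm{Tr}(X_{\delta^l}X_{\delta^{l'}}D^{-1})$, so $\bar T\succeq I$. Moreover, for every $\delta$,
$$\|X_\delta\|\le\max_i|\delta_i|/\alpha_i^*\le4\|X_\delta\|_F/\sqrt\varphi.$$
Taking $Y=X_{\delta^l}X_{\delta^{l'}}$ in (6) gives $\mathbf E\|T-\bar T\|_F^2=\widetilde O(k^2/(p^4\varphi))$. For large $\Lambda'$, we conclude that $\|T^{-1}\|\le2$ with the required probability.

Taking $Y=X_{\delta^l}D$ in (6) shows that the $l$th entry of $T\alpha^*$ has mean $\mathrm{Tr}\,X_{\delta^l}$ and variance $\widetilde O(p^{-4})$. The $l$th entry of $b$ has the same mean and variance at most $2$. By Markov's inequality,
$$\|X_{\widetilde\alpha-\alpha^*}\|_F^2\le4\|T\alpha^*-b\|^2=\widetilde O\big(k/(\eta p^4)\big).$$
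Since $B\preceq4A$, the definition of $\varphi$ gives the bound on the weights. Hence $(1-\epsilon')A\preceq L_{\widetilde\alpha}\preceq(1+\epsilon')A$, with $\epsilon'=\sqrt{E/\varphi}\le1/2$. In particular $L_{\widetilde\alpha}\succeq B/8$, which gives the bound on $\mathrm{err}(\widetilde\alpha)$.

**The predicted labels.** Let $d=f_{\widetilde\alpha}-f_{\alpha^*}$. Subtracting the optimality conditions of the two predictors gives
$$(1-\epsilon')\|d\|_A^2\le d^\top L_{\widetilde\alpha}\,d\le d^\top(A-L_{\widetilde\alpha})f_{\alpha^*}\le\epsilon'\|d\|_A\|f_{\alpha^*}\|_A.$$
So $\|d\|_A\le2\epsilon'\|f_{\alpha^*}\|_A$.

Given $S$, the vector $A^{1/2}f_{\alpha^*}$ is the conditional mean of a standard Gaussian vector given at most $|S|$ jointly Gaussian observations. Its covariance is at most $I$ and has rank at most $|S|$. Thus $\mathbf E\|f_{\alpha^*}\|_A^2\le pn$. Markov's inequality finishes the proof, after adjusting the constant in $E$. ∎

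## 5 Hard Instances

### 5.1 Bad Local Maxima

*Proof of Theorem 3.3.* Let $K$ be a large integer depending on $p$, and let $\alpha^*=(1,1)$. The instance consists of many disjoint copies of the following unit:

- One path with two edges. The first has weight $1$ in graph 1, and the second has weight $K^3-1$ in graph 2.
- $K^2$ isolated edges, each with weight $1$ in graph 1 and weight $K-1$ in graph 2.

Each path contributes at least $1$ to $\varphi$, so $\varphi=\Omega(n)$.

Let $\psi(r)=r-1-\ln r$. If the model gives an observed difference $r$ times its true precision, the expected loss in log-likelihood is $\psi(r)/2$. The expected loss of one unit is therefore $\frac{p^2}2F(\alpha)$, where
$$F(\alpha)=\psi(\alpha_1)+\psi(\alpha_2)+(1-p)\,\psi(r_{\rm path})+K^2\psi(r_{\rm edge}),$$
$$\frac1{r_{\rm path}}=\frac{1-K^{-3}}{\alpha_1}+\frac{K^{-3}}{\alpha_2},\qquad r_{\rm edge}=\frac{\alpha_1+(K-1)\alpha_2}K.$$
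The third term arises when both ends of the path are seeds and its middle vertex is not.

At $\alpha^0=(K,K^{-3})$, we have $r_{\rm path}\in[\frac12,1]$ and $r_{\rm edge}=1+O(K^{-3})$. So $F(\alpha^0)\le K+O(\log K)$.

Now consider the line $\alpha_2=1/K$, and put $\epsilon=(1-p)/4$. If $\alpha_1\ge(1-\epsilon)K$, then $r_{\rm path}\ge(1-\epsilon)K-1$, and
$$F\ge(2-p)(1-\epsilon)K-O(\log K)\ge(1+2\epsilon)K-O(\log K).$$
If $\alpha_1<(1-\epsilon)K$, then $r_{\rm edge}\le1-\epsilon/2$ for large $K$, and $F\ge K^2\epsilon^2/8$.

For large $K$, therefore, $F$ exceeds $F(\alpha^0)+1$ on the whole line. Also, $F\to\infty$ when either coordinate tends to $0$ or $\infty$. So there is a compact rectangle in $\{\alpha_1>0,\ 0<\alpha_2\le1/K\}$ that has $\alpha^0$ in its interior and satisfies $F\ge F(\alpha^0)+1$ on its boundary.

The log-likelihood depends on the data only through a fixed number of counts and sums of squares. By the law of large numbers, the average loss per unit converges to $\frac{p^2}2F$ uniformly on the rectangle. With probability tending to one, the likelihood is thus maximized over the rectangle at an interior point, which is a local maximum.

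Throughout the rectangle, $F\ge\psi(1/K)>0=F(\alpha^*)$, which gives the gap in log-likelihood. Each path contributes an eigenvalue $1/\alpha_2\ge K$ to $L_\alpha^{-1}A$, so $\mathrm{err}(\alpha)=\Omega(n)$. ∎

The same argument shows that no continuous ascent path from $\alpha^0$ can leave the rectangle.

### 5.2 A Matching Lower Bound

*Proof of Theorem 3.4.* Let $h=\lceil1/p\rceil$. A gadget has four vertices $a,a',b,b'$ and two graphs. Both graphs contain the edges $aa'$ and $bb'$, with weight $h$. The first also contains $ab$ and $a'b'$, and the second contains $ab'$ and $a'b$, all with weight $2$.

Use the coordinates
$$x_1=\tfrac12(y_a-y_{a'}),\qquad x_2=\tfrac12(y_b-y_{b'}),\qquad x_0=\tfrac12(y_a+y_{a'}-y_b-y_{b'}).$$
With $y^\top A_0y=4\big(x_0^2+(h+1)(x_1^2+x_2^2)\big)$, we have
$$y^\top L_\alpha y=(\alpha_1+\alpha_2)\,y^\top A_0y-8(\alpha_1-\alpha_2)\,x_1x_2.$$

Consider $\alpha^\pm=\frac12(1\pm t,1\mp t)$ for a small $t\le1/2$. Under both, $x_0$ is independent of $(x_1,x_2)$ and has variance $1/4$. The variances of $x_1$ and $x_2$ are $\Theta(1/h)$ and do not depend on the sign. The only difference is that $\mathrm{Cov}(x_1,x_2)=\pm\Theta(t/h^2)$.

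The divergence between the two laws of the observations depends on the number of seeds in the gadget:

- With at most one seed, it is zero.
- Two seeds reveal $x_1$, or $x_2$, or one of $x_0\pm x_1\pm x_2$. The relative change in variance is $O(t/h^2)$, so the divergence is $O(t^2/h^4)$.
- Three seeds reveal, up to symmetry, the pair $(x_1,x_0-x_2)$. Its correlation is $\pm O(t/h^{3/2})$, so the divergence is $O(t^2/h^3)$.
- Four seeds reveal a correlation of $\pm O(t/h)$, so the divergence is $O(t^2/h^2)$.

Averaged over the seeds, the divergence is
$$O\big(t^2(p^2h^{-4}+p^3h^{-3}+p^4h^{-2})\big)=O(t^2p^6).$$
A *block* consists of $M=\lfloor c/(t^2p^6)\rfloor$ disjoint gadgets sharing one pair of weights. For a small absolute constant $c$, Pinsker's inequality shows that the two laws of a block's observations are within total variation distance $1/2$.

On one block, for every $\delta\in\mathbb R^2$,
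$$\|A_0^{-1/2}L_\delta A_0^{-1/2}\|_F^2=M\Big(3(\delta_1+\delta_2)^2+\frac{2(\delta_1-\delta_2)^2}{(h+1)^2}\Big).\tag{7}$$
Since $L_{\alpha^\pm}\preceq2A_0$, this gives $\varphi=\Omega(Mp^2)=\Omega(t^{-2}p^{-4})$. Taking $t$ to be a small multiple of $\varphi_0^{-1/2}$ ensures $M\ge1$ and $\varphi\ge\varphi_0$.

No estimate $\alpha$ is accurate for both signs. If $\alpha_1+\alpha_2>2$, the directions $x_0$ alone contribute error at least $M/4$ for either sign. Otherwise $L_\alpha\preceq4A_0$. Then (7) with $\delta=\alpha^+-\alpha^-$ and the triangle inequality give error $\Omega(Mt^2p^2)=\Omega(p^{-4})$ for at least one sign.

Finally, as in Assouad's method [24], take $k/2$ disjoint blocks, each with its own pair of graphs and an independent random sign. The error is additive over blocks. Any estimator has error $\Omega(p^{-4})$ on a given block with probability at least $1/4$. With probability at least $1/7$, it therefore has such an error on at least an eighth of the blocks. The same holds for some fixed choice of signs. ∎
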